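# The Energy Cost of Fixed-Point Attacks on Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The fixed-point attack of Deka, Stipanović and Tomlin perturbs a recurrent network in real time by feeding the hidden-state error back through the transposed input Jacobian. We ask how much more input energy this feedback needs than an optimal control that knows the whole input, when both must amplify a small error by a factor $M$. For norm-preserving networks with $n$ hidden states, and with the best choice of gain, the worst-case ratio has exact order $n^{\beta(M)}$, where $\beta(M)=\frac2\pi\arctan M-\frac12$. A linear time-invariant network with two inputs attains this order. Time-varying gains lower the worst case by at most a logarithmic factor. We extend the upper bound to the linearization of an arbitrary network, and show that giving the gain a phase reduces the ratio to $O(\log n)$.

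*Index Terms*—Adversarial examples, Recurrent neural network, Minimum-energy control, Positive feedback.

## I. Introduction

Adversarial inputs for a recurrent neural network (RNN) can be computed offline by unfolding the network [2], or while the input is arriving [1], [3], [4]. In the real-time attack of Deka, Stipanović and Tomlin [1], the disturbance is the feedback $\delta=\alpha B^Te$. Here $e$ is the difference between the perturbed and nominal hidden states, $B$ is an averaged input Jacobian, and $\alpha$ is a gain. They give conditions under which $\|e\|$ grows, raise the issue of how conservative their attacks are, and compare one of them with optimal control on a network with two states. We ask how the gap between the feedback and optimal control depends on the number of states. Related control-theoretic work designs a destabilizing feedback of minimal size [5], whereas here the feedback law is prescribed.

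Linear flows with a time-varying semidefinite coefficient, such as this closed loop, also occur in adaptive control [6] and in Oja's algorithm. Price and Xun [7] bound the growth of Oja's iterates from below when the second eigenvalue of the covariance is small. Closest in method is [8], which continues Oja's matrix product to complex step sizes and uses Jensen's formula to control its growth on average over step sizes, obtaining regret bounds. Complex exponents also underlie the multivariate Golden–Thompson inequalities of [9], [10]. We borrow from these works the idea of a complex gain. Our use of the Phragmén–Lindelöf principle in a sector, with fractional integration as the extremal case, follows the classical theory of Volterra operators [11]. To our knowledge, the exponent
$$\beta(M)=\frac2\pi\arctan M-\frac12\in\Big(0,\frac12\Big),\qquad M>1,\tag{1}$$
and the networks that attain it are new. The paper makes three contributions.

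- For norm-preserving networks, the best-tuned fixed-point attack needs at most $C_Mn^{\beta(M)}$ times the optimal energy. A similar bound holds for every linearized network. No spectral gap, expansion or rank condition is required.
- This order is attained, even under the hypotheses of the divergence theorem of [1]. Up to a factor $\log n$, the lower bound holds for *every* disturbance that stays parallel to $B^Te$, including those chosen with knowledge of the future.
- A phase-shifted version of the attack, which stores one more vector, needs only $O(\log n)$ times the optimal energy.

Section II introduces a running example and Section III formulates the problem. The main results are proved in Section IV and illustrated in Section V.

## II. A frequency-selective network

A simple recurrent layer for discriminating frequencies is a bank of oscillators,
$$\dot h_j=i\omega_jh_j+b_jx,\qquad h_j,x\in\mathbb C,\quad \omega_j\in\mathbb R,\quad b_j\ge0.\tag{2}$$
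In real coordinates this is $\dot h=Ah+Bx$, with $A$ skew-symmetric and two inputs. It is also the linearization at rest of the vanilla RNN $\dot h=\tanh((I+A)h+Bx)-h$.

The error obeys (2) with $\delta$ in place of $x$, and the fixed-point attack is $\delta=\alpha y$, where $y=B^Te=\sum_jb_je_j$. A single oscillator is pushed exactly in step with its motion. In a large bank, the oscillators that are off resonance also contribute to $y$, and they respond a quarter period out of phase. If the spectrum is lopsided, these contributions do not cancel and the attack pushes at the wrong phase. Section IV-B turns this intuition into a proof.

## III. Amplifying an error with least energy

Consider an RNN $\dot h=f(h,x)$ with $h\in\mathbb R^n$ and a nominal input on $[0,T]$. To first order, a disturbance $\delta$ produces the error
$$\dot e=A(t)e+B(t)\delta,\tag{3}$$
where $A=\nabla_hf$ and $B=\nabla_xf$ are evaluated along the nominal trajectory. To the same order, the fixed-point disturbance [1, eq. (16)] is $\delta=\alpha B(t)^Te$. All our results concern (3), with $A$ and $B$ real and piecewise continuous. For the linear networks in our lower bounds, no approximation is involved.

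Norms are Euclidean and logarithms are natural. We write $C,c$ for positive constants that depend only on their subscripts. Let $\Phi$ be the transition matrix of $A$, let $\mu(A)=\lambda_{\max}(A+A^T)/2$ be the matrix measure, and put
$$G=\int_0^T\Phi(T,t)BB^T\Phi(T,t)^Tdt,\qquad \lambda=\|G\|,\qquad \tau=\int_0^T\operatorname{tr}(BB^T)\,dt,$$
$$\sigma=\exp\int_0^T\max\{\mu(A),\mu(-A)\}\,dt\ \ge1 .$$
We assume $\lambda>0$, so that $\tau>0$. The network is *lossless*, or norm-preserving, if $\sigma=1$, as in (2).

Since $e=0$ is an equilibrium of the closed loop, the attack needs an initial error. We grant the same one to its competitors. Fix $M>\sigma$. An attack *succeeds* if
$$\|e(0)\|\le1\quad\text{and}\quad\|e(T)\|\ge M,$$
and its energy is $E=\int_0^T\|\delta\|^2dt$. We compare the infimum of $E$ over three classes of successful attacks:

- $E_{\rm opt}$, over all disturbances;
- $E_{\rm al}$, over *aligned* disturbances $\delta=\alpha(t)B^Te$ with an arbitrary real function $\alpha(t)$, which include the normalized gradient attack;
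- $E_{\rm fp}$, over fixed-point disturbances, for which $\alpha>0$ is constant.

Thus $E_{\rm opt}\le E_{\rm al}\le E_{\rm fp}$. For $z\in\mathbb C$, let $W(z)$ be the transition matrix from time $0$ to time $T$ of
$$\dot\zeta=(A+zBB^T)\zeta.\tag{4}$$
It is invertible and entire in $z$, and $W(\bar z)=\overline{W(z)}$.

*Lemma 1:* Let $\zeta$ solve (4), let $\alpha=\operatorname{Re}z$, and let $Y=\int_0^T\|B^T\zeta\|^2dt$. Then
$$\begin{aligned}\|\zeta(0)\|^2+2\alpha Y&\le\sigma^2\|\zeta(T)\|^2&&(\alpha\ge0),\\ \|\zeta(T)\|^2+2|\alpha|Y&\le\sigma^2\|\zeta(0)\|^2&&(\alpha\le0),\end{aligned}\tag{5}$$
with equality if $\sigma=1$. Moreover, for $\alpha\ge0$,
$$\|W(z)\|\le\sigma\exp(\alpha\tau),\qquad \alpha\tau\le n\log\big(\sigma\|W(\alpha)\|\big).\tag{6}$$

**Proof** We have $\frac d{dt}\|\zeta\|^2=\zeta^*(A+A^T)\zeta+2\alpha\|B^T\zeta\|^2$. The integrating factors $\exp(\pm\int_0^t\|A+A^T\|)$ give (5), and Grönwall's inequality gives the first part of (6). By Liouville's formula, $\|W(\alpha)\|^n\ge\det W(\alpha)\ge\sigma^{-n}\exp(\alpha\tau)$. □

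Consequently there is a least gain $\alpha_M>0$ with $\|W(\alpha_M)\|=M$. Every attack with $\|e(0)\|\le1$ has $\|e(T)\|\le\sigma+\sqrt{\lambda E}$, and a fixed-point attack has $E=\alpha^2Y$. Hence
$$E_{\rm opt}\ge\frac{(M-\sigma)^2}{\lambda},\qquad E_{\rm fp}\le\frac{\alpha_M}2(\sigma^2M^2-1).\tag{7}$$
Both are equalities when $\sigma=1$. For the first, direct the free and forced responses along a top eigenvector of $G$. For the second, use equality in (5) and the fact that success requires $\alpha\ge\alpha_M$.

The problem is therefore to estimate $\alpha_M\lambda$. Since $\lambda\le\sigma^2\tau$, the volume estimate in (6) bounds it by a multiple of $n$. The next section finds its true order.

## IV. The cost of feedback disturbances

### A. Upper-bounding the energy using complex gains

The function $u(z)=\log\|W(z)\|$ is continuous and subharmonic. We will compare it with the function
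$$\psi(w)=\frac2\pi\arg\frac{1+w}{1-w}\ \le\ \frac4\pi|w|\tag{8}$$
on the upper half of the unit disc. This function is harmonic, equals $0$ on the diameter, and equals $1$ on the semicircle. We use the maximum principle for bounded subharmonic functions, which allows finitely many exceptional boundary points [12].

*Lemma 2:* Suppose $u\le U$ on the half-circle $|z|=r$, $\operatorname{Re}z\ge0$. Then $r\lambda\le\sigma^2\exp U$. If $\sigma=1$, then also $r\lambda\le4U/\pi$.

**Proof** Let $v$ be a real unit top eigenvector of $G$. Apply Lemma 1 to the reversed system with matrices $A(T-t)^T$ and $B(T-t)$, started at $v$. This system has the same $\sigma$, and its final state is $W(z)^Tv$. Its quantity $Y=Y(z)$ is the squared norm of an entire $L^2$-valued function, so $\log Y$ is subharmonic. Also $Y(0)=v^TGv=\lambda$.

On the circle $|z|=r$, (5) bounds $2|\operatorname{Re}z|\,Y(z)$ by $\sigma^2\exp(2U)$ on the right half and by $\sigma^2$ on the left half. Since $\log|2\cos\phi|$ has mean zero, averaging over the circle gives $\log\lambda\le2\log\sigma+U-\log r$.

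If $\sigma=1$, then $u=0$ on the imaginary axis, so $u(\alpha)\le U\psi(i\alpha/r)\le4U\alpha/(\pi r)$ for $0<\alpha<r$. Since $\Phi$ is orthogonal, $W(\alpha)=(I+\alpha G)\Phi(T,0)+O(\alpha^2)$. Hence $u(\alpha)=\alpha\lambda+O(\alpha^2)$, and we let $\alpha\to0$. □

We now show that if all real gains up to $R$ amplify little, then so do the complex gains on a smaller half-circle.

*Proposition 1:* Suppose $\|W(\alpha)\|\le M$ for $0\le\alpha\le R$. Put
$$\theta=2\arctan\frac1{\sigma M},\qquad \beta=\beta(\sigma M)=\frac12-\frac\theta\pi,\qquad r=\frac R8\,n^{-\beta}.$$
Then $u\le\log(4\sigma M^2/\cos\theta)$ on the half-circle $|z|=r$, $\operatorname{Re}z\ge0$.

**Proof** By rescaling $B$ we may take $R=1$. Then $\tau\le n\log(\sigma M)$ by (6). By symmetry it suffices to consider the first quadrant.

*Step 1: from the real segment to a sector.* By (5), $\Theta=\sigma^{-1}W^{-1}$ is a contraction in the right half-plane. Let $z=\varrho\,\mathrm e^{i\phi}$ with $0<\varrho\le1$ and $0\le\phi<\theta$. Given a unit vector $v\in\mathbb C^n$, choose a unit vector $v'$ such that the function $g=v'^*\Theta v$ satisfies
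$$g(\varrho)=\|\Theta(\varrho)v\|\ge\frac1{\sigma M}=\tan\frac\theta2 .$$
Since $|g|\le1$, the Schwarz–Pick lemma gives
$$|g(\varrho)|-|g(z)|\le\Big|\frac{z-\varrho}{z+\varrho}\Big|=\tan\frac\phi2\le\frac\phi\theta\tan\frac\theta2 .$$
Thus $\|\Theta(z)v\|\ge(1-\phi/\theta)/(\sigma M)$ for every unit vector $v$, that is,
$$\|W(z)\|\le\frac{M\theta}{\theta-\phi}.\tag{9}$$

*Step 2: moving away from the edge of the sector.* Let $\Lambda$ be the line through $-ir$ with direction $\mathrm e^{i\theta}$. A point of the closed first quadrant that lies on or below $\Lambda$ satisfies $|z|\sin(\theta-\phi)\ge r\cos\theta$. If also $|z|\le1$, then (9) gives
$$u(z)\le\bar u(z):=\log\frac{2M|z+r|}{r\cos\theta}.$$
In the right half-plane, $\bar u$ is harmonic and $\bar u\ge\log M\ge\log\sigma$.

*Step 3: the remaining sector.* The sector
$$S=\{-ir+\varrho\,\mathrm e^{i\phi}:\ 0<\varrho<1/2,\ \theta<\phi<\pi/2\}$$
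lies in the unit disc and has opening $\pi\beta$. The map $w=(2\mathrm e^{-i\theta}(z+ir))^{1/\beta}$ sends it onto the upper half-disc. Let $S^+$ be the part of $S$ above the real axis. The straight parts of $\partial S^+$ lie on the imaginary axis, on $[0,1]$, or on $\Lambda$, and $u\le\bar u$ on each of them. On the circular part, $u\le\bar u+\tau$ by (6). Therefore $u\le\bar u+\tau\psi(w)$ on $S^+$.

Now let $|z|=r$, so that $\bar u(z)\le\log(4M/\cos\theta)$. Either Step 2 applies, or $z$ lies in the closure of $S^+$. In the latter case $|w|\le(4r)^{1/\beta}\le1/(4n)$, and (8) gives $\tau\psi(w)\le\log(\sigma M)$. □

Taking $R=\alpha_M$ and combining Proposition 1 with Lemma 2 and (7) proves our first result. For its last sentence, note that $\cos\theta\ge3/5$ when $M\ge2$.

*Theorem 1:* For every system (3) and every $M>\sigma$,
$$\alpha_M\lambda\le C_{M,\sigma}\,n^{\beta(\sigma M)},\qquad E_{\rm fp}\le C_{M,\sigma}\,n^{\beta(\sigma M)}E_{\rm opt}.$$
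If the network is lossless and $M\ge2$, one may take $C_{M,1}=C\log M$.

### B. Constructing a network that resists the attack

We return to the bank (2), with $T=\pi$ and impulse response $H(t)=\sum_jb_j^2\mathrm e^{i\omega_jt}$. For a disturbance $\delta$ of energy $E$ and a kernel $g\in L^1(0,\pi)$, define
$$\Gamma(s)=\int_s^\pi\overline{\delta(t)}\,\delta(t-s)\,dt,\qquad q[g]=\int_0^\pi g(s)\Gamma(s)\,ds .$$
Then
$$|q[g]|\le\|g\|_1E,\qquad 2\operatorname{Re}q[\mathrm e^{i\omega t}]=\Big|\int_0^\pi\mathrm e^{-i\omega t}\delta(t)\,dt\Big|^2.\tag{10}$$
Alignment restricts the phase of $q[H]$.

*Lemma 3:* For every aligned disturbance and every real $\vartheta$,
$$\operatorname{Im}\big(\mathrm e^{-i\vartheta}q[H]\big)\le\|e(0)\|\,\|e(T)\|-\frac{\sin\vartheta}2\big(\|e(0)\|^2+\|e(T)\|^2\big).$$

**Proof** Put $p=e(0)$, $v_j=b_j\int_0^\pi\mathrm e^{-i\omega_jt}\delta\,dt$ and $w=p+v$. Variation of constants gives $\|e(T)\|=\|w\|$ and
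$$y(t)=\sum_jb_j\mathrm e^{i\omega_jt}p_j+\int_0^tH(s)\delta(t-s)\,ds.\tag{11}$$
Hence $\int_0^\pi\bar\delta y\,dt=v^*p+q[H]$. The left side is real by alignment, so $\operatorname{Im}q[H]=-\operatorname{Im}(w^*p)$. By (10), $\operatorname{Re}q[H]=\frac12\|w-p\|^2$. Therefore
$$\operatorname{Im}\big(\mathrm e^{-i\vartheta}q[H]\big)=\sin\vartheta\operatorname{Re}(w^*p)-\cos\vartheta\operatorname{Im}(w^*p)-\frac{\sin\vartheta}2\big(\|p\|^2+\|w\|^2\big).$$
The first two terms sum to at most $\|w\|\|p\|$. □

Next we design a bank for which the left side in Lemma 3 is almost nonnegative. Fix $0<\gamma<1/2$, and put $\vartheta=\pi/2-\pi\gamma$. Let $c_j>0$ be the Taylor coefficients of $(1-z)^{\gamma-1}$. The *first bank* has $N$ oscillators,
$$\omega_j=j+\frac{1-\gamma}2,\qquad b_j^2=c_j\Big(1-\frac jN\Big),\qquad 0\le j<N.\tag{12}$$
Its impulse response $K_N$ approximates
$$K(t)=\mathrm e^{i(1-\gamma)t/2}(1-\mathrm e^{it})^{\gamma-1}=\mathrm e^{i(1-\gamma)\pi/2}\Big(2\sin\frac t2\Big)^{\gamma-1},\qquad 0<t\le\pi,$$
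which has constant phase. We will also use the Fejér kernel $F_N(s)=\sum_{|j|<N}(1-|j|/N)\mathrm e^{ijs}$. It satisfies $0\le F_N(s)\le\min\{N,\pi^2/(Ns^2)\}$ on $(0,\pi]$, and
$$\int_0^\pi F_N\,ds=\pi,\qquad \int_0^\pi F_N(s)s^\gamma ds\le CN^{-\gamma}.\tag{13}$$

*Lemma 4:* There is an absolute constant $C_0$ such that, with $\eta=C_0\gamma^{-1}N^{-\gamma}$, we have $\|K-K_N\|_1\le\eta$. Moreover, every disturbance satisfies
$$\operatorname{Im}\big(\mathrm e^{-i\vartheta}q[K_N]\big)\ge-2\eta E.$$

**Proof** See the Appendix.

*Theorem 2:* Let $M>1$, $n\ge8$ and $\beta=\beta(M)$. For each of the following inequalities, there is a lossless linear time-invariant network with $n$ states and two inputs that satisfies it:
$$\text{(a)}\quad E_{\rm al}\ge c\,\beta^3\frac{n^\beta}{\log n}\,E_{\rm opt};\qquad\qquad\text{(b)}\quad E_{\rm fp}\ge c_M\,n^\beta E_{\rm opt}.$$

**Proof** Let $N=\lfloor n/6\rfloor\ge n/12$ and $\theta=\pi/2-\pi\beta$, so that $\sin\theta=2M/(1+M^2)$. We use fewer than $3N$ oscillators. Each remaining real coordinate is left idle, and counts in Lemma 3 as an oscillator with $b_j=\omega_j=0$. Both networks contain the first bank, in which $b_0=1$. Hence $\lambda\ge\pi$ and $E_{\rm opt}\le(M-1)^2/\pi$.

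(a) Use the first bank alone, with $\gamma=\beta(1-1/\log n)\ge\beta/2$. A successful attack has $\|e(0)\|/\|e(T)\|\le1/M$, so
$$2\|e(0)\|\|e(T)\|\le\sin\theta\,\big(\|e(0)\|^2+\|e(T)\|^2\big).$$
If it is aligned, Lemmas 3 and 4 give $4\eta E\ge(\sin\vartheta-\sin\theta)M^2$. Now
$$\sin\vartheta-\sin\theta=\cos\pi\gamma-\cos\pi\beta\ge\pi(\beta-\gamma)\sin\pi\gamma\ge\frac{\pi\beta^2}{\log n}.$$
Since $n^\gamma=n^\beta\exp(-\beta)$, we also have $\eta\le C\beta^{-1}n^{-\beta}$. This proves (a).

(b) Take $\gamma=\beta$, so that $\vartheta=\theta$. To cancel the error term in Lemma 4, we add a *second bank* with impulse response $\rho J$, where
$$J(t)=\mathrm e^{iNt}F_N(t)=\sum_{j=1}^{2N-1}\Big(1-\frac{|j-N|}N\Big)\mathrm e^{ijt},\qquad \rho=\frac{6\eta}{\cos\theta}.$$
Thus $H=K_N+\rho J$. The integral of $\mathrm e^{ijt}$ over $(0,\pi)$ is $2i/j$ for odd $j$, and zero for even $j>0$. So $\int_0^\pi J\,dt=i\chi$ with $\chi$ real, and the terms with $j\le N$ show that $\chi\ge1$. It follows that
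$$\operatorname{Im}\big(\mathrm e^{-i\theta}q[J]\big)\ge E\cos\theta-\int_0^\pi F_N(s)\,|\Gamma(s)-E|\,ds.\tag{14}$$

Consider the fixed-point attack with $\alpha=\alpha_M$, $\|e(0)\|=1$ and $\|e(T)\|=M$. Its energy is $E=\alpha(M^2-1)/2$. We show that a small gain forces $\delta$ to vary slowly, which makes the last term of (14) small.

On functions on $(0,\pi)$, extended by zero to negative times, let $(D_sg)(t)=g(t-s)-g(t)$. Then $\|D_s\|\le2$ and $\Gamma(s)-E=\langle\delta,D_s\delta\rangle$. Write (11) as $y=Ve(0)+L\delta$. The operator $D_sL$ is causal convolution with $D_sH$. Since $K$ has constant phase and decreasing modulus, $\|D_sK\|_1\le2\int_0^s|K|\le\pi s^\beta/\beta$. By Young's inequality,
$$\ell(s):=\|D_sL\|\le\pi s^\beta/\beta+2\eta+2\pi\rho\le C_M(s^\beta+N^{-\beta}).$$
The operator $VV^*$ has kernel $H(t-t')$, so $VV^*=L+L^*$. Hence $\|D_sV\|^2=\|D_s(L+L^*)D_s^*\|\le4\ell(s)$. Since $\delta=\alpha y$, we obtain
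$$\|D_s\delta\|\le\min\Big\{2\alpha\sqrt{\ell(s)}+\alpha\ell(s)\sqrt E,\ \ 2\sqrt E\Big\}\le C_M\sqrt{\alpha\ell(s)E}.$$
For the last step, use the first entry of the minimum when $\alpha\ell(s)\le1$, and the second otherwise. By Cauchy–Schwarz and (13), the integral in (14) is at most $C'_ME\sqrt{\alpha N^{-\beta}}$.

Suppose that $C'_M\sqrt{\alpha N^{-\beta}}\le\frac12\cos\theta$. Then (14) and Lemma 4 give
$$\operatorname{Im}\big(\mathrm e^{-i\theta}q[H]\big)\ge-2\eta E+\tfrac12\rho E\cos\theta=\eta E>0.$$
Lemma 3 bounds the same quantity by $M-\frac12(1+M^2)\sin\theta=0$, a contradiction. Therefore $\alpha_M\ge c_MN^\beta$, and (b) follows from the equality case of (7). □

Theorems 1 and 2 together answer our question.

*Corollary 1:* For each fixed $M>1$, the supremum of $E_{\rm fp}/E_{\rm opt}$ over lossless networks with $n$ states has exact order $n^{\beta(M)}$ as $n\to\infty$.

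*Remarks on the hypotheses of [1]:* Theorem 3 of [1] assumes that $\mu(-A)<0$ and that $B^Te\ne0$ for $e\neq0$. These assumptions do not remove the gap. In Theorem 2(b), replace $A$ by $A+\varepsilon I$ and $B$ by $(BB^T+\varepsilon I)^{1/2}$. Both assumptions now hold, and $E_{\rm opt}$ does not increase. The matrix $W(\alpha)$ is multiplied by $\exp(\pi\varepsilon(1+\alpha))$, so for small $\varepsilon$ no gain below half the original $\alpha_M$ succeeds. The identity in the proof of Lemma 1 shows that a successful attack costs at least $\frac\alpha2(M^2\exp(-2\pi\varepsilon)-1)$. The bound therefore persists with a smaller constant.

### C. Phase-shifted disturbance

Lemma 3 applies only to disturbances that are parallel to $B^Te$. To escape it, let the attacker keep a vector $\xi\in\mathbb R^n$ and use two constant gains $\alpha,\nu$:
$$\delta=B^T(\alpha e-\nu\xi),\qquad \dot\xi=A\xi+BB^T(\alpha\xi+\nu e).\tag{15}$$
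This law is real and uses only the current Jacobians. The vector $\zeta=e+i\xi$ solves (4) with $z=\alpha+i\nu$. For $\alpha>0$, (5) gives
$$E\le|z|^2Y\le\frac{|z|^2}{2\operatorname{Re}z}\,\sigma^2\|\zeta(T)\|^2.\tag{16}$$

*Proposition 2:* For every $M>\sigma$ there is a $z$ with $\operatorname{Re}z>0$ such that
$$\|W(z)\|\ge M,\qquad \lambda\,\frac{|z|^2}{\operatorname{Re}z}\le C_{M,\sigma}(2+\log n).$$
If $\sigma=1$, one may take $C_{M,1}=C\log M$.

**Proof** Let $R$ be the infimum of $|z|^2/\operatorname{Re}z$ over points of the open right half-plane with $\|W(z)\|\ge M$. It is finite by (6). It is positive because $\|W(0)\|<M$ and $|z|\le|z|^2/\operatorname{Re}z$. Rescale $B$ so that $R=1$. Then $u(1/s)\le\log M$ for $\operatorname{Re}s\ge1$, and in particular $\tau\le n\log(\sigma M)$.

On the half-strip $0<\operatorname{Re}s<1$, $\operatorname{Im}s>1$, (6) gives $u(1/s)\le\log M+\tau$. On its two vertical sides, $u(1/s)\le\log M$. The map $w=\exp(i\pi(s-i))$ sends the half-strip onto the upper half-disc, so (8) yields
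$$u(1/s)\le\log M+\frac{4\tau}\pi\exp\big(-\pi(\operatorname{Im}s-1)\big).$$
If $|s|=2+\log n$ and $0\le\operatorname{Re}s<1$, then $|\operatorname{Im}s|\ge1+\log n$. By symmetry, $u\le3\log(\sigma M)$ on the whole half-circle of radius $1/(2+\log n)$. Lemma 2 now bounds $\lambda$, and we choose $z$ with $\|W(z)\|\ge M$ and $|z|^2/\operatorname{Re}z\le2$. □

Apply Proposition 2 at level $\sqrt2M$, and choose $\zeta(0)$ with $\|\zeta(0)\|\le1$ and $\|\zeta(T)\|=\sqrt2M$. After replacing $\zeta$ by $i\zeta$ if necessary, $\|e(T)\|\ge M$. With (7) and (16), this proves the following.

*Theorem 3:* For every system (3) and every $M>\sigma$, some attack of the form (15) succeeds with energy at most $C_{M,\sigma}(2+\log n)E_{\rm opt}$. If the network is lossless and $M\ge2$, one may take $C_{M,1}=C\log M$.

### D. Random initial errors

So far the initial error has been chosen with hindsight. For lossless networks a random one suffices, so that only the gains need tuning.

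*Corollary 2:* Let $\sigma=1$ and $M\ge2$. With a uniformly random unit initial state, suitable gains, and a switch-off when the state reaches a fixed norm:

1) the fixed-point attack succeeds with probability at least $1/2$, using energy at most $C\sqrt n\log(nM)\,E_{\rm opt}$;
2) the attack (15) succeeds with probability at least $1/4$, using energy at most $C\log^2(nM)\,E_{\rm opt}$.

**Proof** A uniform unit vector in $\mathbb R^d$ has a component of modulus at least $1/(2\sqrt d)$ along a given direction with probability at least $1/2$. We apply this to a top right singular vector of $W$. After the switch-off, $\|e\|$ stays constant.

For 1), use the gain $\alpha_{2M\sqrt n}$ and stop when $\|e\|=M$. Theorem 1, (5) and (7) bound the energy.

For 2), take $z$ from Proposition 2 at level $4M\sqrt n$. Draw $\zeta(0)$ from the unit sphere of $\mathbb C^n$, and stop when $\|\zeta\|=\sqrt2M$. This happens with probability at least $1/2$. Multiplication by $i$ preserves the law of $\zeta$ and the stopping time, and it exchanges $\|e\|$ with $\|\xi\|$. So $\|e(T)\|\ge M$ with probability at least $1/4$. The energy bound follows from (16) and (7). □

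## V. Illustrations

### A. Size of the exponent

Table I lists values of (1). Doubling an error can cost the fixed-point attack about $n^{0.205}$ times the optimal energy. As the required amplification grows, the exponent approaches $1/2$. For the phase-shifted attack, the ratio is $O(\log n)$ at every fixed $M$.

TABLE I
WORST-CASE EXPONENT OF THE FIXED-POINT ATTACK

| $M$ | $1.1$ | $\sqrt3$ | $2$ | $1+\sqrt2$ | $2+\sqrt3$ | $10$ |
|---|---|---|---|---|---|---|
| $\beta(M)$ | $0.030$ | $1/6$ | $0.205$ | $1/4$ | $1/3$ | $0.437$ |

### B. Products of matrix exponentials

For symmetric matrices $P_1,\dots,P_k$, put $\Pi(z)=\exp(zP_k)\cdots\exp(zP_1)$. The inequality of [9] bounds $\|\exp\sum_jP_j\|$ in terms of $\Pi$ on the line $\operatorname{Re}z=1$. Our results determine what can be inferred from a real segment alone.

*Corollary 3:* Fix $M>1$. Consider all finite sequences of real positive semidefinite $n\times n$ matrices with $\|\Pi(\alpha)\|\le M$ for $0\le\alpha\le1$. The supremum of $\|\sum_jP_j\|$ over these sequences has exact order $n^{\beta(M)}$.

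**Proof** For the upper bound, apply Proposition 1 and Lemma 2 with $A=0$ and $B=P_j^{1/2}$ on $[j-1,j)$.

For the lower bound, take the network of Theorem 2(b) and set $P(t)=\frac12\alpha_M\exp(-At)BB^T\exp(At)$. Then $\|\int_0^\pi P\,dt\|=\alpha_M\lambda/2\ge c_Mn^{\beta(M)}$. The transition matrix of $\alpha P(t)$ has norm $\|W(\alpha\alpha_M/2)\|$, whose maximum over $0\le\alpha\le1$ is strictly below $M$. Put $P_j=\frac\pi kP(j\pi/k)$. As $k\to\infty$, the sums converge to the integral, and $\Pi(\alpha)$ converges to this transition matrix uniformly on $[0,1]$. □

## VI. Conclusion

Among lossless networks, the worst-case ratio between the energies of the fixed-point attack and of optimal control has exact order $n^{\frac2\pi\arctan M-\frac12}$. The polynomial loss comes from pushing along the instantaneous gradient. Scheduling the gain does not remove it, while a phase shift does.

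These results concern input energy and the separation of hidden states, and do not involve a particular readout. For nonlinear networks the upper bounds are first-order statements. Their constants grow with $\sigma$, and they assume tuned gains. The lower bounds do not cover the coordinatewise sign attack or the lagged dynamic attack of [1], which need not be aligned. We also leave open whether the logarithms in Theorems 2(a) and 3 are necessary.

## Appendix

**Proof of Lemma 4:** The first claim is an instance of the classical estimate for Fejér means. Let $k(t)=(1-\mathrm e^{it})^{\gamma-1}$. For $0\le\varrho\le1$ we have $|1-\varrho\,\mathrm e^{it}|\ge\frac12|1-\mathrm e^{it}|$. By dominated convergence, the Fourier coefficients of $k$ are therefore $c_j$ for $j\ge0$ and zero for $j<0$. Hence
$$K_N(t)-K(t)=\frac{\mathrm e^{i(1-\gamma)t/2}}{2\pi}\int_{-\pi}^\pi F_N(s)\big(k(t-s)-k(t)\big)\,ds.$$
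Writing $|t|$ for the distance to $2\pi\mathbb Z$, we have $|k(t)|\le\frac\pi2|t|^{\gamma-1}$ and $|k'(t)|\le\frac{\pi^2}4|t|^{\gamma-2}$. We integrate $|k(t-s)-k(t)|$ over one period in $t$. The set $|t|\le2|s|$ contributes at most $C|s|^\gamma/\gamma$. On its complement the integrand is at most $C|s||t|^{\gamma-2}$, which contributes at most $C|s|^\gamma$ because $\gamma<1/2$. Now (13) gives $\|K-K_N\|_1\le C_0\gamma^{-1}N^{-\gamma}$.

For the second claim, $K$ has constant phase $(1-\gamma)\pi/2$, and $(1-\gamma)\pi=\pi/2+\vartheta$. Thus $-i\mathrm e^{-i\vartheta}K=\overline K$, and so $\|-i\mathrm e^{-i\vartheta}K_N-\overline{K_N}\|_1\le2\eta$. The kernel $\overline{K_N}$ is a nonnegative combination of exponentials $\mathrm e^{-i\omega_jt}$, so $\operatorname{Re}q[\overline{K_N}]\ge0$ by (10). Therefore
$$\operatorname{Im}\big(\mathrm e^{-i\vartheta}q[K_N]\big)=\operatorname{Re}q\big[-i\mathrm e^{-i\vartheta}K_N\big]\ge\operatorname{Re}q\big[\overline{K_N}\big]-2\eta E\ge-2\eta E.\qquad\square$$
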